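# Approximate Maximization of Minimum Hamming Distance among Exponentially Many Matchings or Matroid Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation algorithms for *max-min diverse solutions* usually choose $k$ sets one after another, in time polynomial in $k$. In this paper, we remove this dependence. We consider families $\mathcal S$ on $n$ elements that have a bounded exchange property and admit approximate counting. These include the matchings of a graph and the independent sets or bases of a matroid. In randomized polynomial time, we order all but an $\epsilon$ fraction of $\mathcal S$ so that the $i$-th set is computable from $i$ in polynomial time. For unweighted Hamming distance, *every prefix of this order is a constant-factor approximation*, even if it is exponentially long. For weighted distance, the first $k$ sets are within a factor $O(\log^2(n/\epsilon))$ of the best $\lceil(1+\epsilon)k\rceil$ sets. For matchings and matroids, they are also within a factor depending only on $\epsilon$ of the best $\lceil k^{1+\epsilon}\rceil$ sets. The main tool needs no exchange property: every family that admits approximate counting contains an efficiently encodable and decodable code whose redundancy is within a constant factor of the Gilbert–Varshamov bound. Unless the polynomial hierarchy collapses, no ratio above $1/2$ is possible with such a succinct output, and some slack in $k$ is necessary in the weighted case.

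**Keywords:** Diverse solutions; Hamming distance; Approximate counting; Error-correcting codes

## 1. Introduction

An optimization model seldom captures everything its user cares about, so it is useful to offer solutions that differ substantially from one another. Matsuoka and Ito (2023) studied how to choose $k$ members of an implicitly given family $\mathcal S$ with large minimum weighted Hamming distance, in time that does not grow polynomially with $|\mathcal S|$. Their applications were matchings and matroids. They bounded the smallest *expected* distance and asked for a bound on the minimum distance itself. For unweighted matroid bases, Goswami et al. (2026) recently obtained such a bound, with ratio $1/6$.

Both algorithms follow the farthest-first rule (Ravi et al., 1994), which compares each new set with all earlier ones. The last set is therefore reached only after time polynomial in $k$, and $k$ may be as large as $|\mathcal S|$. We show that, up to a constant factor in the unweighted case, almost the entire farthest-first order can be replaced by an object of polynomial size.

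We fix some notation. Let $V$ be a set of $n\ge2$ elements, let $\emptyset\ne\mathcal S\subseteq2^V$, and let $w\colon V\to\mathbb Q_{>0}$. Write $w(X)=\sum_{e\in X}w(e)$, $d_w(X,Y)=w(X\triangle Y)$, and
$$\Psi_k=\max_{S_1,\dots,S_k\in\mathcal S}\ \min_{i<j}d_w(S_i,S_j).$$
Thus $\Psi_k=0$ for $k>|\mathcal S|$. The *trace* of $X$ on $U$ is $X\cap U$, and $\mathcal S|U$ is the family of traces of members of $\mathcal S$. Logarithms are to base 2.

**Problem 1** *Given $V$, $w$, access to $\mathcal S$, and an integer $k\ge 2$ in binary, find a description of $S_1,\dots,S_k\in\mathcal S$ that maximizes $\min_{i<j}d_w(S_i,S_j)$ and from which $S_i$ can be computed from $i$ in polynomial time.*

We use the following assumptions.

**Counting oracle** Given $U\subseteq V$, disjoint $A,B\subseteq U$ and $\xi>0$, the oracle estimates $|\{X\in\mathcal S|U: A\subseteq X,\ X\cap B=\emptyset\}|$ within a factor $1\pm\xi$. It succeeds with probability at least $3/4$ and takes time polynomial in $n$ and $1/\xi$.

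**$L$-exchange property** For all $X,Y\in\mathcal S$ and $e\in X\triangle Y$, there is $Z\in\mathcal S$ with $e\in X\triangle Z\subseteq X\triangle Y$ and $|X\triangle Z|\le L$.

**Shattered differences** For all $X,Y\in\mathcal S$, the set $A=X\setminus Y$ is *shattered*, that is, $\mathcal S|A=2^A$. Only Theorem 1(c) needs this.

All three hold for matchings of size at most $r$, with $L=3$, and for the independent sets or bases of a matroid, with $L=2$ (Section 2.5).

Our contributions are as follows.

- Given a counting oracle and the $L$-exchange property with $L$ fixed, we obtain a constant-factor approximation for unweighted Problem 1 whenever $k\le(1-\epsilon)|\mathcal S|$. One sequence works for all such $k$ simultaneously. For arbitrary weights we obtain two guarantees relative to a larger number of sets (Theorem 1).
- Given only a counting oracle, we construct inside $\mathcal S$ an efficiently encodable and decodable code that corrects $t\le n/2$ errors and has $|\mathcal S|\,(n/t)^{-O(t)}$ words (Theorem 2).
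- Unless the polynomial hierarchy collapses, Problem 1 has no ratio above $1/2$ for unweighted matchings or forests, and no inverse-polynomial ratio with weights (Theorem 14).

The constants and the degrees of the polynomials are large. For $k$ polynomial in $n$, the ratio $1/6$ for unweighted bases is better than ours. We know of no earlier approximation algorithm for these families that runs in time polynomial in $n$ and $\log k$.

### 1.1. Problem Categories

**Output** An *explicit* algorithm prints all $k$ sets. An *implicit* algorithm prints a rule that generates them. Ours is implicit.

**Guarantee** One may bound expected distances, the distances of most pairs, or the distances of all pairs. Once our preprocessing succeeds, the bound holds for all pairs.

**Benchmark** We compare with $\Psi_k$ for unit weights, and with $\Psi_{k'}$ for a larger $k'$ for arbitrary weights.

### 1.2. Why We Study This Setting

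**Large $k$** With an implicit output, many parties can each compute a solution from an identifier, without communicating, and any two of their solutions are far apart. For $\mathcal S=2^V$, Problem 1 asks for a binary code with an efficient encoder. It is thus a common generalization of diverse optimization and code construction.

**Sampling is not enough** Choosing $k$ random bases of a matroid can lose a factor $\Theta(\log k)$ (Goswami et al., 2026). For exponential $k$, this factor can be linear in $n$.

**Counting in place of optimization** The length of our sequence approximates $|\mathcal S|$. Some counting assumption is therefore unavoidable for Theorem 1.

### 1.3. Related Works

Hanaka et al. (2022) gave approximation algorithms for the sum of distances. For the minimum distance, Fomin et al. (2023) and Kumabe (2025) gave fixed-parameter algorithms.

The work closest to ours is that of Goswami et al. (2026), who also use sphere packing in matroids. Their comparison between the volumes of two balls loses a factor exponential in the diameter, and they use it when the diameter is $O(\log k)$. We instead shrink the ground set until balls in $\mathcal S$ are comparable with balls in the cube. Goswami and Srinivasan (2026) represent exponentially many assignments of a constraint satisfaction problem by a linear code, most of whose words are good assignments. All of our sets are feasible.

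Marcus and Roth (1992) studied Gilbert–Varshamov bounds for finite-state constraints, and Yohananov and Yaakobi (2021) studied codes of spanning trees of a complete graph. Our code construction combines several known ideas:

- applying the constraint before adding error protection (Bliss, 1981);
- arithmetic coding from approximate counts (Trevisan et al., 2005);
- embedding information by rejection sampling (Hopper et al., 2002);
- scattering encoded control information among recognizable blocks (Guruswami and Smith, 2016);
- expander decoding (Sipser and Spielman, 1996);
- random shifts (Lautemann, 1983).

Our greedy arguments adapt those for extendible systems (Mestre, 2006) and the sampling lemma of Karger et al. (1995).

### 1.4. Organization

Section 2 presents the algorithm, its analysis and its applications. Section 3 proves the hardness result, and Section 4 concludes.

## 2. Algorithm

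A *code in $\mathcal S$ of size $K$ and radius $\rho$* consists of polynomial-time maps $\mathrm{Enc}\colon[K]\to\mathcal S$ and $\mathrm{Dec}\colon2^V\to[K]$ such that $\mathrm{Dec}(Z)=i$ whenever $d_w(Z,\mathrm{Enc}(i))\le\rho$. The sets $\mathrm{Enc}(i)$ are its *words*. Every set is within distance $\rho$ of at most one word. The maps are deterministic, but they may use data prepared by randomized preprocessing.

There are at most $4^n$ oracle queries $(U,A,B)$. For each accuracy used, we take medians of polynomially many runs and fix the coins once. With high probability all answers are then correct, so we treat the oracle as deterministic. In particular, it lets us test whether a partial assignment extends to a member of $\mathcal S$, and find the first such member. A code in $\mathcal S|U$ therefore gives a code in $\mathcal S$ of the same size and radius, whose decoder ignores $V\setminus U$.

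---

**Algorithm 1** Ordering the feasible sets

Input: $(V,w,\text{a counting oracle},L;\epsilon,\delta)$

1. Set $\eta=\epsilon/10$.
2. Build a code of radius $0$ and size at least $(1-\eta)|\mathcal S|$ (Section 2.2).
3. Build the codes of those of Lemmas 3–5 whose assumptions hold.
4. Merge all these codes by Lemma 6, and output the resulting sequence.

---

### 2.1. Approximation Performance

**Theorem 1** *Suppose that $\mathcal S$ has a counting oracle and the $L$-exchange property, and let $\epsilon,\delta\in(0,1/2]$. Algorithm 1 runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the bit length of $w$. With probability at least $1-\delta$, it describes distinct sets $S_1,\dots,S_N\in\mathcal S$ with $N\ge(1-\epsilon)|\mathcal S|$, such that $i\mapsto S_i$ and its inverse are computable within the same time bound. Moreover, for all $2\le k\le N$, the value $\Phi_k=\min_{i<j\le k}d_w(S_i,S_j)$ satisfies the following, where $c>0$ is an absolute constant.*

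**(a)** *If $w\equiv1$, then $\displaystyle\Phi_k\ge\frac{c}{L^2\log(2L)}\,\Psi_k$.*

**(b)** *For arbitrary $w$, $\displaystyle\Phi_k\ge\frac{c}{L^2\log^2(n/\epsilon)}\,\Psi_{\lceil(1+\epsilon)k\rceil}$.*

**(c)** *For arbitrary $w$, if $\mathcal S$ has shattered differences, then $\displaystyle\Phi_k\ge\frac{c\,\epsilon}{L^2\log(1/\epsilon)}\,\Psi_{\lceil k^{1+\epsilon}\rceil}$.*

The proof rests on a coding theorem for arbitrary families.

**Theorem 2** *There is an absolute integer constant $C\ge1$ with the following property. Let $\mathcal S$ have a counting oracle, of which only the case $U=V$ is used. Let $a\colon V\to\mathbb Z_{>0}$ and $m\in\mathbb Z_{>0}$ satisfy $\sum_{e\in V}2^{-a(e)}\le m$. In time polynomial in the input length and $1/\delta$, one can construct with probability at least $1-\delta$ a code in $\mathcal S$ of size at least $2^{-Cm}|\mathcal S|$ and radius $m$ with respect to $d_a$.*

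For $1\le t\le n/2$, take $a\equiv\lceil\log(n/t)\rceil$ and $m=at$. The code then corrects $t$ errors and has at least $|\mathcal S|(n/t)^{-2Ct}$ words. The Gilbert–Varshamov argument gives $|\mathcal S|/\sum_{i\le2t}\binom ni$ words, with no efficient encoder. Our redundancy relative to $\log|\mathcal S|$ is within a constant factor of that bound.

We deduce Theorem 1 from four lemmas. In Lemmas 3–5, $\mathcal S$ has a counting oracle and the $L$-exchange property. We say that a code *serves* $k$ if its size is at least $k/(1-\eta)$. All constructions take randomized polynomial time.

**Lemma 3** *Let $w\equiv1$. For some $\Gamma=O(L^2\log(2L))$, one can construct codes such that every $k\ge2$ with $\Psi_k>\Gamma$ is served by one of radius at least $\Psi_k/(2\Gamma)$.*

**Lemma 4** *One can construct codes such that every $k\ge2$ with $\Psi_{\lceil(1+\epsilon)k\rceil}>0$ is served by one of radius $\Omega\big(\Psi_{\lceil(1+\epsilon)k\rceil}/(L^2\log^2(n/\epsilon))\big)$.*

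**Lemma 5** *If $\mathcal S$ has shattered differences, one can construct codes such that every $k\ge2$ with $\Psi_{\lceil k^{1+\epsilon}\rceil}>0$ is served by one of radius $\Omega\big(\epsilon\Psi_{\lceil k^{1+\epsilon}\rceil}/(L^2\log(1/\epsilon))\big)$.*

**Lemma 6** *Given polynomially many codes in $\mathcal S$, one can construct a sequence of distinct members of $\mathcal S$ whose indexing map and its inverse take polynomial time. For each given code, of size $K$ and radius $\rho$, the sequence has at least $(1-\eta)K$ terms, and its first $\lceil(1-\eta)K\rceil$ terms are pairwise more than $\rho/2$ apart.*

### 2.2. Codes in an Arbitrary Family

We identify $V$ with $[n]$ and sets with binary strings. A word will consist of a prefix that carries the message and a suffix that carries a syndrome of the prefix. The feasible suffixes depend on the prefix, which the decoder does not know. We therefore store the syndrome in packets that can be recognized without any knowledge of $\mathcal S$.

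We first prepare three tools.

**Lemma 7** *For $\eta\in(0,1/2]$, one can compute a rational $N_0\ge\max\{1,(1-\eta)|\mathcal S|\}$, an integer $\beta=O(\log(n/\eta))$, and a distribution $P$ on $\mathcal S$ with $P(x)\le1/N_0$ for all $x$. The probability $P(u)$ of any prefix $u$ is computable in polynomial time, and every conditional probability of a next bit is a multiple of $2^{-\beta}$.*

**Proof** Let $\xi=\eta/(20n)$ and $\beta=\lceil\log(1/\xi)\rceil$. Let $\nu(u)$ estimate the number of members with prefix $u$ to accuracy $\xi$. Start from next-bit probabilities proportional to $\nu(u0)$ and $\nu(u1)$. Round the smaller one down to a multiple of $2^{-\beta}$, and give the remainder to the other.

Each resulting probability is at most $\frac{1+\xi}{1-\xi}(1+2\xi)\le e^{5\xi}$ times its value under the uniform distribution on $\mathcal S$. Hence $P(x)\le e^{\eta/4}/|\mathcal S|$. Take $N_0=\max\{1,(1-\eta/2)\nu(\text{empty string})\}$. ■

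Assign $[0,1)$ to the empty string, and recursively split the interval of $u$ into half-open intervals of lengths $P(u0)$ and $P(u1)$. For a rational $1\le N\le N_0$ and an integer $0\le i<N$, let $y_N(i)$ be the shortest string $u$ whose interval contains $i/N$ and has length at most $1/N$.

Such an interval contains only one multiple of $1/N$, so $i$ can be recovered from $y_N(i)$. No string $y_N(i)$ is a prefix of another, and
$$P(y_N(i))\ge2^{-\beta}/N.\tag{1}$$
Taking $N=N_0$ and extending each string to a member of $\mathcal S$ gives a code of radius $0$ and size at least $(1-\eta)|\mathcal S|$. We call it the *basic code*.

**Lemma 8** *Let $G\subseteq[K]$ have a polynomial-time membership test, and let $\zeta>0$. With probability at least $1-\delta$, one can construct an injection $[K']\to G$ with $K'\ge|G|-\zeta K$. Constructing, evaluating and inverting it takes $\mathrm{poly}(\log K,1/\zeta,\log(1/\delta))$ tests and additional time.*

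**Proof** Let $B=\lceil32\zeta^{-2}\ln(4K/\delta)\rceil$. If $K<B$, list $G$. Otherwise, arrange $[K]$ in $B$ rows of length $Q=\lceil K/B\rceil$, padding with nonmembers. Note that $BQ\le2K$, and put $p=|G|/(BQ)$.

Rotate each row by an independent uniform shift. The number of members in a fixed column is a sum of $B$ independent indicators with total mean $pB$. By Hoeffding's inequality and a union bound, every column has at least $(p-\zeta/8)B$ members, except with probability $\delta/4$.

Obtain an estimate $\hat p$ within $\zeta/8$ of $p$ by sampling. Index the first $\max\{0,\lceil(\hat p-\zeta/4)B\rceil\}$ members of each column. This gives $K'\ge(p-3\zeta/8)BQ\ge|G|-\zeta K$. Evaluation and inversion inspect a single column. ■

Now let $a$ and $m$ be as in Theorem 2. We assume $m<n$, since otherwise one word suffices. For $1\le u\le3m$,
$$|\{D\subseteq V:a(D)\le u\}|\le F_u:=(9m/u)^u.\tag{2}$$
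Indeed, put $z=u/(3m)\le1$. The left side multiplied by $(z/2)^u$ is at most $\prod_e(1+(z/2)^{a(e)})\le e^{zm}=e^{u/3}$, and $6e^{1/3}<9$. The family in (2) is closed under subsets, so it can be listed with polynomial delay.

**Lemma 9** *In time $\mathrm{poly}(n,1/\delta)$, one can construct with probability at least $1-\delta$ a matrix $H$ over $\mathbb F_2$ with $M=2^{13}m$ rows such that every $E$ with $a(E)\le m$ can be recovered from $H1_E$ in polynomial time.*

**Proof** Each element $e$ with $a(e)\le m$ throws $16a(e)$ balls independently into $M$ bins. Its column records the parities of their numbers in the bins. Other elements get zero columns and play no further role.

Call $D$ with $1\le a(D)=u\le3m$ *bad* if at least $2u$ of its balls land in a bin occupied by an earlier ball of $D$. This has probability at most
$$\binom{16u}{2u}\Big(\frac{16u}{M}\Big)^{2u}\le\Big(\frac{128\,e\,u}{M}\Big)^{2u}\le4^{-u}F_u^{-2}.$$
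By (2), a bad set of weight $u$ exists with probability at most $4^{-u}/F_u\le12^{-u}$. Check exhaustively all weights $u$ with $F_u\le1/\delta$, and redraw $H$ if a bad set is found. Each draw passes with probability at least $10/11$, so $O(\log(1/\delta))$ draws suffice. A draw that passes has a bad set with probability less than $\delta/2$.

Suppose there is no bad set. If $1\le a(D)\le3m$, more than $12a(D)$ balls of $D$ are alone in their bins among the balls of $D$. Thus $12a(D)\le|H1_D|\le16a(D)$. Also, some $e\in D$ has more than three quarters of its balls alone, so adding its column decreases $|H1_D|$.

The decoder repeatedly adds any column that decreases the weight of the syndrome. This weight never exceeds $16m$. Inductively, the remaining error $D$ has $a(D)\le4m/3$: one step raises $a(D)$ to at most $7m/3$, where the inequality $12a(D)\le|H1_D|$ still applies. The decoder therefore reaches $D=\emptyset$ within $16m$ steps. ■

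We now prove Theorem 2.

**Proof** It suffices to obtain failure probability $O(\delta)$ for $\delta\le1/2$. Put $b=\lceil\log(n/\delta)\rceil$. Take $H$ from Lemma 9, and apply Lemma 7 with $\eta=1/2$.

*The case $m<b$.* There are only $2^M=\mathrm{poly}(n/\delta)$ syndromes. By sampling, find a syndrome $\sigma$ shared by at least a $2^{-M-1}$ fraction of the words of the basic code. Index these words by Lemma 8 with $\zeta=2^{-M-2}$. The resulting code has size at least $2^{-M-3}|\mathcal S|$. Given $Z$, its decoder recovers the error from $H1_Z+\sigma$.

*Parameters for $m\ge b$.* Put
$$t=\lceil m/b\rceil,\qquad \kappa=1+\lceil M/b\rceil,\qquad T=\kappa+8t,\qquad g=13b,\qquad N=2^{-T(g+\beta)}N_0.$$
Since $T=O(m/b)$ and $\beta=O(b)$, we have $N\ge2^{-O(m)}|\mathcal S|$. If $N<1$, one word suffices. Otherwise $T\le\log N_0\le n$, so we can fix distinct $\alpha_1,\dots,\alpha_T$ in the field $\mathbb F$ of order $2^b$.

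*Successors.* Let $u$ satisfy $2^{-g}P(u)\ge1/N_0$. A *successor* of $u$ is a minimal extension $u'$ with $0<P(u')\le2^{-g}P(u)$. The probabilities of the successors sum to $P(u)$, and each is at least $2^{-g-\beta}P(u)$. There are thus between $2^g$ and $2^{g+\beta}$ successors, and we can list them in polynomial time. By (1) and the choice of $N$, we can pass to a successor $T$ times in a row, starting from any $y_N(i)$.

*Packets.* A *packet* is a triple $(I,v,\ell)$, where $I\subseteq[n]$ is a nonempty interval, $v\in\{0,1\}^I$, and $\ell\in\mathbb F^2$ is a label. Call $I$ *short* if $\sum_{e\in I}2^{-a(e)}\le b$. The packet is *near* a string $x$ if $I$ is short and $d_a(v,x_I)\le2b$.

Apply (2) to $I$, with $b$ in place of $m$. It shows that at most $n^2\cdot2^{5b}\cdot2^{2b}\le2^{9b}$ packets are near any given $x$. *Mark* each packet with probability $2^{-12b}$. For the moment, let the marks be independent.

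---

**Algorithm 2** Encoding an integer $0\le i<N$

1. Set $u_0=y_N(i)$.
2. Write the length of $u_0$ and the syndrome $Hu_0$ (padding $u_0$ with zeros) as the coefficients of a polynomial $f$ over $\mathbb F$ of degree less than $\kappa$.
3. For $j=1,\dots,T$, find the first successor $u_j=u_{j-1}v$ of $u_{j-1}$ such that $(I,v,(\alpha_j,f(\alpha_j)))$ is marked, where $I$ is the set of positions of $v$. *Select* this packet. Fail if there is none.
4. Extend $u_T$ to a member $x$ of $\mathcal S$.
5. Fail if a marked packet that was not selected is near $x$. Otherwise, output $x$.

---

*Many inputs succeed.* Fix $i$, and reveal marks only when they are inspected. Different rounds of Step 3 use different labels. Hence Step 3 fails with probability at most
$$T(1-2^{-12b})^{2^{13b}}\le Te^{-2^b}\le2^{-b}.$$
After that step, every unselected packet is either known to be unmarked or not yet inspected. Step 5 therefore fails with probability at most $2^{9b}2^{-12b}$. The total failure probability is at most $2^{1-b}\le\delta$.

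One run inspects at most $Q=T2^{g+\beta}+2^{9b}$ marks. Its distribution is unchanged if the marks are only $Q$-wise independent. Such marks have a description of polynomial size, namely a random polynomial of degree less than $Q$ over a field of order $2^{O(n+b)}$.

By Markov's inequality, with probability at least $1-2\delta$, at least half of the inputs succeed. Success can be tested by running Algorithm 2. Lemma 8 with $\zeta=1/4$ therefore indexes at least $N/4\ge2^{-O(m)}|\mathcal S|$ successful inputs.

*Decoding.* Let $x$ be a successful output, and let $d_a(z,x)\le m$. List all marked packets $(I,v,\ell)$ with $I$ short and $d_a(v,z_I)\le b$. By greedy interval scheduling, choose a largest subfamily with pairwise disjoint intervals.

The $T$ selected packets have disjoint intervals. At most $t$ of these intervals are not short, and at most $t$ contain errors of weight greater than $b$. The subfamily therefore has at least $T-2t$ packets.

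A listed packet that was not selected is not near $x$, by Step 5. Its interval thus contains errors of weight greater than $b$. The subfamily has at most $t$ such packets, and hence at least $T-3t$ selected ones.

For each $j$, read a value for $f(\alpha_j)$ from any packet of the subfamily whose label begins with $\alpha_j$, using $0$ if there is none. At least $T-4t$ of these values are correct. Since $T=\kappa+8t$, Reed–Solomon decoding recovers $f$.

We now know the length and the syndrome of $u_0$. Lemma 9 corrects the corresponding prefix of $z$ and gives $u_0$. From $u_0$ we recover $i$, and then its index. ■

### 2.3. Choosing the Ground Set

Theorem 2 loses a factor that depends on the volume of a ball in the cube. To prove Lemmas 3–5, we pass to traces on a set $U$ for which this loss is affordable.

Replacing every $X\in\mathcal S$ by $X\triangle X_0$, for a fixed $X_0\in\mathcal S$, preserves distances, the oracle and the exchange property. We may therefore assume $\emptyset\in\mathcal S$. Call a set *extendable* if it is contained in a member of $\mathcal S$.

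**Lemma 10** *For $X,Y\in\mathcal S$ and $A\subseteq V$, there is $Z\in\mathcal S$ that agrees with $Y$ on $A$ and satisfies $X\triangle Z\subseteq X\triangle Y$ and $|X\triangle Z|\le L|A\cap(X\triangle Y)|$.*

**Proof** Starting from $X$, repeatedly apply the exchange property to an element of $A$ on which the current set differs from $Y$. No step creates a new disagreement with $Y$. ■

We say that $Z$ is obtained by *repairing $X$ toward $Y$ on $A$*. Repairs are used only in the analysis.

First, we prove Lemma 3.

**Proof** Choose an integer $\gamma=O(\log(2L))$ with $\gamma\ge C\log(8L\gamma)+1$, and put $\Gamma=(8L^2+2L)\gamma$. We build a code for each $r\in[n]$. Put $s=\gamma r$ and $t=4Ls$.

Start with $U=\emptyset$. Greedily grow an extendable set $J\subseteq V\setminus U$ until it has $t$ elements or is maximal. If $|J|=t$, add $J$ to $U$ as a new *block* and repeat. Otherwise stop. Let $q$ be the number of blocks, so that $|U|=qt$.

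*Little of any member lies outside $U$.* Let $J$ be the last, maximal set. Repair $X\in\mathcal S$ on $J$ toward a member containing $J$. The result $Z$ satisfies $Z\setminus U=J$ by maximality. Hence
$$|X\setminus U|\le|X\cap J|+L|J\setminus X|\le Lt.\tag{3}$$

*Every ball in $\mathcal S|U$ is large.* Suppose $q\ge1$, and fix $X\in\mathcal S$. Call a sequence of distinct elements of $U$ *admissible* if some $Y\in\mathcal S$ differs from $X$ on all of them. Consider such a sequence of length $h<s$, with element set $A$ and witness $Y$.

For any block, repair both $\emptyset$ and a member containing the block toward $Y$ on $A$. The two results still differ on at least $t-2Lh\ge2Ls$ elements of the block. Each of these elements lies outside $A$, and one of the two results differs from $X$ there. The sequence thus has at least $2Lsq$ admissible one-element extensions.

It follows that there are at least $(2Lsq)^s$ admissible sequences of length $s$. By Lemma 10, each is contained in $X\triangle Z$ for some $Z\in\mathcal S$ with $|X\triangle Z|\le Ls$. One trace $Z\cap U$ accounts for at most $(Ls)^s$ sequences. Hence at least $(2q)^s$ traces lie within distance $Ls$ of $X\cap U$.

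*The code.* If $q\ge1$, apply Theorem 2 to $\mathcal S|U$ with $a\equiv\lceil\log(4L\gamma q)\rceil$ and $m=ar$. This is permitted because $|U|2^{-a}\le r$. The code corrects $r$ errors.

Suppose $\Psi_k>\Gamma r=2Lt+2Ls$. By (3), we have $q\ge1$, and the traces of $k$ optimal sets are more than $2Ls$ apart. The balls above are then disjoint, so $\big|\mathcal S|U\big|\ge k(2q)^{\gamma r}$. Since $a\le\log(2q)\log(8L\gamma)$, the code has size at least
$$k\,(2q)^{\gamma r-Cr\log(8L\gamma)}\ge2k.$$
If $\Psi_k>\Gamma$, the largest integer $r$ with $\Gamma r<\Psi_k$ satisfies $r\ge\Psi_k/(2\Gamma)$. ■

For the weighted case, let $\mathcal D=\{2^iw(e):e\in V,\ 0\le i\le\lceil\log n\rceil\}$. For every positive distance $\Psi$ between two sets, some $D\in\mathcal D$ satisfies $\Psi/2<D\le\Psi$. We build codes for every $D\in\mathcal D$.

Next, we prove Lemma 4.

**Proof** Put
$$b=\lceil\log(n/\eta)\rceil,\qquad h_j=(C+1)2^jb,\qquad \rho=\frac{D}{5(C+1)L^2b^2}.$$
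Let $V_0=\{e:w(e)>\rho\}$, and let $V_j=\{e:2^{-j}\rho<w(e)\le2^{1-j}\rho\}$ for $j\in[b]$. Write $U_j=V_0\cup\dots\cup V_j$. The elements outside $U_b$ have total weight at most $\rho$.

Build the basic code of $\mathcal S|U_0$. For each $j\in[b]$, apply Theorem 2 to $\mathcal S|U_j$ with $a\equiv b$ and $m=2^jb$. All these codes have radius $\rho$, because an error of weight at most $\rho$ touches fewer than $2^j$ elements of $U_j$.

Let $K=\lceil(1+\epsilon)k\rceil$ and $\Psi_K/2<D\le\Psi_K$. Fix $K$ optimal sets. Call $j\in[b]$ *crowded* for $X$ if some $Y\in\mathcal S$ agrees with $X$ on $U_{j-1}$ and differs from $X$ on at least $Lh_j$ elements of $V_j$. The *type* of $X$ is its largest crowded index, or $0$ if there is none. Let $K_j$ be the number of optimal sets of type $j$. We claim that
$$\big|\mathcal S|U_0\big|\ge K_0,\qquad \big|\mathcal S|U_j\big|\ge2^{h_j}K_j\quad(j\in[b]).\tag{4}$$

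We begin with an observation. Let $X$ have type $j$. Suppose that $X'\in\mathcal S$ agrees with $X$ on $U_{j-1}$ and differs from it on at most $2Lh_j$ elements of $V_j$. For $j=0$, suppose instead that they agree on $U_0$. Then $d_w(X,X')<D$.

To see this, repair $X'$ toward $X$ on $V_i$ for $i=\max\{j,1\},\dots,b$ in turn. At stage $i$, the current set agrees with $X$ on $U_{i-1}$. It differs from $X$ on at most $2Lh_i$ elements of $V_i$, by assumption if $i=j$, and because $i$ is not crowded if $i>j$. The stage changes at most $2L^2h_i$ elements, each of weight at most $2^{1-i}\rho$. Thus $d_w(X,X')\le4(C+1)L^2b^2\rho+\rho<D$. This proves the observation and the first part of (4).

Now let $X$ have type $j\ge1$, with witness $Y$. We build a complete binary tree of depth $h_j$. A node at depth $i$ fixes the values of $i$ elements of $(X\triangle Y)\cap V_j$. It carries a member $Z$ that has these values and agrees with $X$ on $U_{j-1}$. The root carries $X$.

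At a node of depth $i<h_j$, repair both $X$ and $Y$ toward $Z$ on the fixed elements. Each fixed element is wrong in exactly one of $X,Y$. The two repairs therefore change at most $Li<Lh_j$ elements in total, none of them in $U_{j-1}$. The results still differ on some unfixed element of $(X\triangle Y)\cap V_j$. Branch on that element, and give the two results to the children.

At each leaf, repair $X$ toward the member carried there on the fixed elements. This gives $2^{h_j}$ distinct traces on $U_j$. Each agrees with $X$ on $U_{j-1}$ and differs from $X\cap U_j$ on at most $Lh_j$ elements. By the observation, two optimal sets of type $j$ cannot produce the same trace. This proves (4).

By (4), the code for $j\ge1$ has size at least $2^{2^jb}K_j$. Either one of these codes has size at least $K$, or
$$K_0\ge K\Big(1-\sum_{j\ge1}2^{-2^jb}\Big)\ge(1-\eta)K.$$
In both cases some code has size at least $(1-\eta)^2K$. It serves $k$, since $(1-\eta)^3(1+\epsilon)\ge1$. ■

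Lemma 5 needs a weighted form of (3).

**Lemma 11** *Scan some elements in nonincreasing order of weight, adding some of them to an initially empty set $J$ that remains extendable. Call $e$ blocked if $J\cup\{e\}$ is not extendable when $e$ is scanned. For every $X\in\mathcal S$, the blocked elements of $X$ have total weight at most $Lw(J)$, where $J$ is the final set.*

**Proof** For $\theta>0$, let $J_\theta=\{e\in J:w(e)\ge\theta\}$. Repairing $X$ so that it contains $J_\theta$ removes at most $L|J_\theta|$ elements. No surviving element of weight at least $\theta$ is blocked. Thus $X$ has at most $L|J_\theta|$ blocked elements of weight at least $\theta$. Integrate over $\theta$. ■

We now prove Lemma 5.

**Proof** We build a code for each $D\in\mathcal D$ and $R\in[n]$. For the analysis, let $K=\lceil k^{1+\epsilon}\rceil$, $R=\lceil\log K\rceil$ and $\Psi_K/2<D\le\Psi_K$.

Cap all weights at $D$. The $K$ optimal sets remain at least $D$ apart, and a radius for the capped weights is also valid for the original weights. Rescale so that $D=100L^2R$. Call $e$ *light* if $w(e)<2L$, and *heavy* otherwise.

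We first reduce to a family $\mathcal T$ that has a counting oracle and positive integer weights $a$ such that
$$|\mathcal T|\ge K,\qquad\sum_e2^{-a(e)}\le7R.\tag{5}$$
Members of $\mathcal T$ will be represented by members of $\mathcal S$. An error of $w$-weight $\rho$ in a representative will cause an error of $a$-weight at most $2\rho$ in the member it represents.

Scan the light elements in nonincreasing order of weight, and add every unblocked element to a set $J_0$.

*Case 1: $w(J_0)\ge D/(8L)$.* In the original, unshifted family, $J_0$ is contained in $X\triangle X_0$ for some member $X$. Both $X\setminus X_0$ and $X_0\setminus X$ are shattered. So $J_0$ has a shattered subset of weight at least $D/(16L)\ge4LR$.

Greedily form $R$ disjoint bundles in this subset, each of weight in $[2L,4L)$. Take $\mathcal T=2^{[R]}$ and $a\equiv1$. Represent a string by repeating its $i$-th bit throughout the $i$-th bundle and extending to a member of $\mathcal S$. Read each bit by weighted majority. A wrong bit costs an error of weight at least $L\ge1$, and (5) holds.

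*Case 2: $w(J_0)<D/(8L)$.* By Lemma 11, the light elements of any member weigh at most $(L+1)w(J_0)<D/4$. Put $a(e)=\lceil w(e)\rceil$ for heavy $e$. We construct $U$ by scanning the heavy elements in nonincreasing order of weight.

For the current $U$, consider the following experiment. Scan $U$ in order, and add each unblocked element $e$ to an initially empty set $J$ with probability $2^{-a(e)}$. For the next heavy element $e$, let $\pi_e$ be the probability that $J\cup\{e\}$ is extendable after this experiment. Estimate $\pi_e$ within $1/6$ by sampling, and add $e$ to $U$ if the estimate is at least $1/2$. Stop early if
$$\mu:=\sum_{e\in U}a(e)2^{-a(e)}$$
reaches $6R$. Take $\mathcal T=\mathcal S|U$. Since $\mu\le6R+1/2$, the second inequality of (5) holds. It remains to prove $|\mathcal T|\ge K$. Below, $J$ is the outcome of the experiment for the final $U$.

Suppose the scan did not stop early. Every heavy element outside $U$ is blocked with probability at least $1/3$. By Lemma 11, the heavy elements of $X\setminus U$ weigh at most
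$$3L\,\mathbb E\,w(J)\le3L\mu<18LR<D/4$$
for every $X\in\mathcal S$. Hence $w(X\setminus U)<D/2$, and the $K$ optimal sets have distinct traces on $U$.

Suppose the scan stopped early. Write $\mathsf H$ for entropy. Since $\pi_e\ge1/3$ on $U$, the chain rule gives
$$\mathsf H(J)\ge\sum_{e\in U}\pi_e\,a(e)2^{-a(e)}=\mathbb E\,a(J)\ge2R.$$
Repairing $\emptyset$ gives a member $X_J\supseteq J$ with $|X_J|\le L|J|\le a(J)/2$. As $J\subseteq X_J\cap U$, we have $\mathsf H(J\mid X_J\cap U)\le\mathbb E\,a(J)/2$. Therefore
$$\log|\mathcal T|\ge\mathsf H(X_J\cap U)\ge\mathbb E\,a(J)/2\ge R.$$
This completes the reduction to (5).

Put $m=\lfloor\epsilon R/(8C)\rfloor$ and $s=\lceil\log(224C/\epsilon)\rceil$. If $m\ge1$, then
$$\sum_e2^{-sa(e)}\le2^{1-s}\cdot7R\le\frac{\epsilon R}{16C}\le m.$$
Theorem 2 with weights $sa$ gives a code of size at least $2^{-\epsilon R/8}K$. Its radius for $w$ is $m/(2s)\ge\epsilon R/(32Cs)$.

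If $m=0$, use the basic code of $\mathcal T$. An error of $w$-weight at most $1/3$ has no effect on it, and $1/3\ge\epsilon R/(32Cs)$.

In both cases the radius is $\Omega(\epsilon D/(L^2\log(1/\epsilon)))$. Since $R\le3\log k$, the size is at least $(1-\eta)k^{1+5\epsilon/8}\ge(1-\eta)2^{\epsilon/2}k$. The code serves $k$, because $(1-\eta)^22^{\epsilon/2}\ge1$. ■

### 2.4. Merging and Time Complexity

We prove Lemma 6.

**Proof** Round each positive radius down to a power of two. Repeatedly discard a code if another has at least the same size and radius. The remaining codes have sizes $K_1<\dots<K_p$ and radii with $\rho_{j+1}\le\rho_j/2$.

Call a word of code $j$ *kept* if no kept word of an earlier code lies within distance $\rho_j$ of it. The kept words of codes $1,\dots,j$ are pairwise more than $\rho_j$ apart. Each earlier kept word excludes at most one word of code $j$. Codes $1,\dots,j$ therefore have at least $K_j$ kept words in total.

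We can test recursively whether a word $z$ is kept, finding nearby earlier words with the earlier decoders. The recursion follows chains $z=z_0,z_1,\dots,z_h$ in codes $j_0>j_1>\dots>j_h$, with $d_w(z_i,z_{i+1})\le\rho_{j_i}$. Along such a chain,
$$d_w(z,z_h)\le\rho_{j_0}+\dots+\rho_{j_{h-1}}\le\rho_{j_h}.$$
Only one word of code $j_h$ can be this close to $z$. The recursion thus meets at most one word of each code, and it takes polynomial time if its answers are stored.

Apply Lemma 8 with $\zeta=\eta/p$ to the kept words of each code, and concatenate the resulting lists in order. The first $j$ lists lose at most $\eta K_j$ words in total. To invert the indexing, try each decoder and then use the inverse map of Lemma 8. ■

Finally, we prove Theorem 1.

**Proof** The basic code and Lemma 6 give $N\ge(1-\eta)^2|\mathcal S|\ge(1-\epsilon)|\mathcal S|$. If a code of radius $\rho$ serves $k$, then $\Phi_k\ge\rho/2$ by Lemma 6. Parts (b) and (c) now follow from Lemmas 4 and 5. Part (a) follows from Lemma 3 if $\Psi_k>\Gamma$. Otherwise, distinctness gives $\Phi_k\ge1\ge\Psi_k/\Gamma$.

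Algorithm 1 builds $O(n\log n\,(n+\log(1/\epsilon)))$ codes and performs polynomially many other randomized steps. We give each an equal share of the failure probability $\delta$. The exhaustive searches in Theorem 2 have size $2^{O(\log(n/\delta))}$. Indices have $O(n)$ bits, and the lists of words are never written out. Preprocessing, evaluation and inversion therefore take polynomial time. ■

### 2.5. Applications

#### 2.5.1. Matching

**Corollary 12** *All conclusions of Theorem 1 hold, with $L=3$, for the matchings of size at most $r$ in an arbitrary graph.*

**Proof** The family is closed under subsets, so differences are shattered and any edge can be removed in one exchange. To add $e\in Y\setminus X$ to $X$, remove the at most two edges of $X$ that meet $e$. If there are none and $|X|=r$, remove any edge of $X\setminus Y$.

An oracle query reduces to estimating $\sum_{j\le r}m_j$ in a subgraph, possibly with smaller $r$, where $m_j$ counts matchings of size $j$. Jerrum and Sinclair (1989) give polynomial-time approximation of $Z(\lambda)=\sum_jm_j\lambda^j$ for $0<\lambda\le1$, and approximate sampling of a matching $X$ with probability proportional to $\lambda^{|X|}$. We have
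$$\sum_{j\le r}m_j=Z(\lambda)\lambda^{-r}\,\mathbb E\varphi,\qquad\varphi=\lambda^{r-|X|}\mathbf 1[|X|\le r]\in[0,1].$$

If $(m_j)$ has a mode at most $r$, then $\lambda=1$ gives $\mathbb E\varphi\ge1/(n+1)$. Otherwise, assume $r\ge1$, since $r=0$ is trivial. The sequence $(m_j)$ is log-concave (Heilmann and Lieb, 1972), so $\lambda=m_{r-1}/m_r\in[1/n,1]$ makes $r$ a most likely size. Some point of a geometric grid of ratio $1+1/n$ then gives $\mathbb E\varphi\ge1/(e(n+1))$. Try all grid points, and use the one with the largest estimate of $\mathbb E\varphi$. ■

#### 2.5.2. Matroid

**Corollary 13** *All conclusions of Theorem 1 hold, with $L=2$, for the independent sets and for the bases of any matroid given by an independence oracle.*

**Proof** The exchange property follows from the matroid exchange axioms. Independent sets are closed under subsets, so their differences are shattered. For bases $X,Y$ and $A\subseteq X\setminus Y$, extend $A$ to a base inside $A\cup Y$. Its trace on $X\setminus Y$ is $A$.

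Anari et al. (2019) give a fully polynomial randomized approximation scheme for counting the bases of a matroid given by an independence oracle. The independent subsets of $U$ of size $s$ are the bases of a truncation. The traces of bases on $U$ that have size $s$, if there are any, are the bases of a Higgs lift (Higgs, 1968), with rank function
$$I\mapsto\min\{\mathrm{rk}(I),\ \mathrm{rk}(I\cup(V\setminus U))-\mathrm{rk}(V)+s\}.$$
Fixing elements amounts to taking a minor. Summing over $s$ gives the counting oracle. ■

Theorem 2 alone applies more widely, for example to bipartite perfect matchings (Jerrum et al., 2004) and to the binary words of length $n$ accepted by a nondeterministic finite automaton (Arenas et al., 2021). For these families we claim the code size in Theorem 2, but no approximation ratio.

## 3. Hardness on Approximation

For matchings and forests, a solution of Problem 1 gives a polynomial-size circuit computing $i\mapsto S_i$. The next theorem limits the existence of such circuits, however much time is spent finding them.

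**Theorem 14** *Let $\mathcal S$ be the family of all matchings, or of all forests, of an input graph. Unless the polynomial hierarchy collapses, neither of the following is achievable by polynomial-size circuits on all instances with $2\le k\le|\mathcal S|/2$:*

**(i)** *minimum distance at least $\alpha\Psi_k$ for unit weights, where $\alpha>1/2$ is a constant;*

**(ii)** *minimum distance at least $\Psi_k/p(n)$ for arbitrary weights, where $p\ge1$ is a fixed polynomial.*

**Proof** Let $\mathcal F$ be the family of matchings or forests of a graph $G$. Computing $|\mathcal F|$ is #P-hard (Valiant, 1979; Jaeger et al., 1990). Add an isolated edge $e$ to $G$. The new family $\mathcal S$ has $2|\mathcal F|$ members. Let $2\le k\le|\mathcal F|$.

In (i), adding $e$ to exactly the odd-size members of $\mathcal F$ shows that $\Psi_k\ge2$. The assumed circuit therefore achieves distance greater than $1$.

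In (ii), give $e$ weight $1/(2p(n))$ and every other edge weight $1$. Then $\Psi_k\ge1$, so the circuit achieves distance greater than $w(e)$.

In both cases, deleting $e$ from the outputs gives an injection $[k]\to\mathcal F$. Thus $|\mathcal F|\ge k$ holds if and only if some polynomial-size circuit computes such an injection. Checking a given circuit is in coNP, so this inequality can be decided in $\Sigma_2^p$. Binary search gives $\mathrm P^{\#\mathrm P}\subseteq\Delta_3^p$. Since the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda, 1991), it collapses. ■

Part (ii) explains why the weighted guarantees of Theorem 1 compare with more than $k$ sets.

## 4. Concluding Remarks

We have shown that almost all matchings of a graph, or almost all independent sets or bases of a matroid, can be ordered succinctly so that every prefix has unweighted diversity within a constant factor of optimal. We also obtained two weighted guarantees with slack in the number of sets, and a coding theorem for any family that admits approximate counting.

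Several questions remain. We do not know whether the factor $\log^2(n/\epsilon)$ in Theorem 1(b) can be replaced by a constant. The unweighted ratio is far from the upper bound $1/2$. It would also be interesting to obtain an approximation ratio for perfect matchings, where exchanges can be arbitrarily long.
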